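\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\allowdisplaybreaks

\title{The Exact Price of Anarchy of\\ Hotelling-Downs with Facility Synergy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hotelling-Downs model with facility synergy, in which $k$ facilities choose locations on an interval of uniformly distributed clients, and a client's cost for a location is its distance divided by the number of facilities there. Anshelevich, Lin and Prisament proved that the Price of Anarchy of pure Nash equilibria in this game lies between $\frac{65}{64}\approx1.016$ and $\frac{225}{64}\approx3.516$. Our main result closes this gap: the worst-case Price of Anarchy over all $k\ge2$ is exactly $\frac{942}{841}\approx1.120$, and it is attained with twelve facilities. (For a single facility it is trivially $2$.) We also show that the inefficiency persists in large markets, since the Price of Anarchy is at least $\frac{2710}{2523}\approx1.074$ whenever $k$ is a multiple of ten.
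\end{abstract}

\section{Introduction}
The location game of Hotelling \cite{Hotelling}, carried over to elections by Downs \cite{Downs}, is the standard model of competition for customers along a line. \emph{Clients} are spread over an interval, each of $k$ \emph{facilities} picks a point, and every client visits the nearest one. The facilities care only about how many clients they receive, so their choices need not keep travel costs low.

In that model, a client gains nothing from finding several shops in one place. Anshelevich, Lin and Prisament \cite{ALP} recently added such a gain, which they call \emph{facility synergy} or the mall effect. A client at $x$ pays $|x-x_i|/n_i$ to visit a location $x_i$ holding $n_i$ facilities, and picks the cheapest location. Each facility must now weigh having a market to itself against joining a group that draws clients from farther away. A large group can even attract clients who pass a smaller one on their way; the intervals of such clients are called \emph{bubbles}.

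It is shown in \cite{ALP} that some pure Nash equilibrium always minimizes the total client cost, and that none costs more than $\frac{225}{64}$ times the minimum. The worst example given there has ratio $\frac{65}{64}$, and the gap is left open. In this paper, we determine the exact worst-case ratio.

\subsection{Our Contributions}
We work in the model of \cite{ALP}, with uniform clients on an interval and pure equilibria. \emph{We prove that for every $k\ge2$, every Nash equilibrium costs at most $\frac{942}{841}\approx1.120$ times the optimum, and that an equilibrium with $k=12$ attains this ratio} (Theorem~\ref{thm:main}). The condition $k\ge2$ is needed only because a facility with no competitor is content anywhere, including at an endpoint, where the ratio is $2$. \emph{We also construct equilibria of ratio $\frac{2710}{2523}\approx1.074$ for every $k$ divisible by ten} (Proposition~\ref{prop:family}), so the Price of Anarchy does not tend to $1$ as $k$ grows.

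The upper bound is a discharging argument. We give each occupied location an \emph{excess}, defined so that the bound follows if the total excess is at most zero. We show that only locations with at least seven facilities can serve bubbles, and deduce that every location with at least two facilities has negative excess. A lone facility can have positive excess. We either charge this to a large group of facilities or hand it along a chain of at most four neighbors, where the equilibrium conditions force it to be absorbed. The worst equilibrium consists of two such chains, each with total excess exactly zero.

\subsection{Related Work}
The closest work is \cite{ALP}, and we know of no later improvement of its bounds. From it we take the model, the value of the optimum, the notions of core intervals and bubbles, and the use of concavity of the client cost between facilities. That paper proves that a lone facility neither serves nor is assigned a bubble, and that a bubble is at most a quarter of the size of the adjacent market. Our Lemmas~\ref{lem:leave}--\ref{lem:bubble} sharpen those arguments, and Lemma~\ref{lem:join} refines the deviation in \cite[Proposition 5.1]{ALP}. The bound of \cite{ALP} is a product of separate worst-case factors, whereas we account for all losses together.

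Equilibria of the classic model were studied by Eaton and Lipsey \cite{EL}. Lemma~\ref{lem:entry} is the analogue of their condition that no firm's market is smaller than another firm's half-market. Fournier and Scarsini \cite{FS} show that the Price of Anarchy of the classic model on a network is asymptotically at most $2$. Other variants make clients dislike congested facilities \cite{FLMS} or favor popular ones \cite{FSch}. There the cost of a facility depends on its other clients, and not on the number of facilities beside it. Discharging is a standard technique in graph theory; see \cite{CW}.

\section{The Model}
\paragraph{Facilities and Clients} Clients are spread with density $1$ over an interval $X=[0,|X|]$, and each of $k$ facilities chooses a point of $X$. The $n_i$ facilities at an occupied point $x_i$ form a \emph{stack} of size $n_i$. Stacks of size $1$, $2$ and $3$ are \emph{singletons}, \emph{pairs} and \emph{triples}, and stacks of size at least $5$ are \emph{large}. Let
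\[
c_i(x)=\frac{|x-x_i|}{n_i},\qquad c(x)=\min_i c_i(x),\qquad c_{-i}(x)=\min_{j\ne i}c_j(x).
\]
A client at $x$ uses a cheapest stack and pays $c(x)$. Ties occur at only finitely many points. The \emph{cell} $U_i$ is the closure of the set on which stack $i$ is the unique cheapest stack. Each member of stack $i$ has utility $v_i=|U_i|/n_i$.

\paragraph{Solution Cost and Price of Anarchy} A placement is a (pure) \emph{Nash equilibrium} if no facility can raise its utility by moving to another point, whether empty or occupied. The cost of a placement is $\int_X c(x)\,dx$. We write $\mathrm{PoA}(k)$ for the supremum, over all equilibria with $k$ facilities, of the ratio of this cost to the optimal cost. Equilibria exist for every $k$ \cite[Proposition 3.2]{ALP}. Rescaling $X$ preserves both equilibria and cost ratios.

\section{Comparison with the optimal solution}
We use the following known fact, stated here for an interval of any length.

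\begin{lemma}[{\cite[Lemma 3.1 and Proposition 3.1]{ALP}}]\label{lem:opt}
The optimal cost with $k$ facilities is $|X|^2/(4k)$.
\end{lemma}

The optimum is not a sum over stacks, so we replace it with a linear lower bound.

\begin{definition}
Let $\alpha=\frac{157}{261}$ and $\beta=\frac{157}{486}$. The {\bf excess} of stack $i$ is
\[
\Phi_i=\int_{U_i}\bigl(2c(x)-2\alpha\bigr)\,dx+2\beta n_i.
\]
\end{definition}

\begin{proposition}\label{prop:excess}
If $\sum_i\Phi_i\le0$, then the placement costs at most $\frac{942}{841}$ times the optimum.
\end{proposition}
\begin{proof}
The cost is at most $\alpha|X|-\beta k$. With $\kappa=k/|X|$, the ratio is therefore at most $4\alpha\kappa-4\beta\kappa^2\le\alpha^2/\beta=\frac{942}{841}$.
\end{proof}

\section{Properties of Nash equilibria}
In this section and the next, we fix a Nash equilibrium with $k\ge2$ and \emph{scale $X$ so that the smallest utility of a facility is $1$}. In particular, $|X|\ge2$. Every statement also holds with left and right exchanged.

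The stacks cut $X$ into closed intervals, which we call \emph{gaps}. The function $c$ is $1$-Lipschitz, and it is concave on each gap because every $c_i$ is linear there. Hence its slopes are at most $1/n_i$ on the gap to the right of $x_i$, and at least $-1/n_i$ on the gap to the left.

\begin{definition}
The {\bf core interval} $I_i=[L_i,R_i]$ is the component of $U_i$ containing $x_i$. The left and right {\bf heights} of stack $i$ are $c(L_i)$ and $c(R_i)$, always listed in this order.
\end{definition}

Thus a stack with heights $(\lambda,\mu)$ has core $[x_i-n_i\lambda,\,x_i+n_i\mu]$.

\begin{definition}
If $c$ keeps increasing beyond $R_i$, then the maximal interval starting at $R_i$ on which it increases is the {\bf up-bubble} of stack $i$. The {\bf down-bubble} of stack $i$, which ends at $L_i$, is defined symmetrically.
\end{definition}

By concavity, cores and bubbles cover $X$. The up-bubble of $i$ is served by larger stacks to the left of $i$, in order of increasing size.

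\subsection*{Three Kinds of Deviation}
Suppose that a facility moves and ends up in a stack of size $m$ at $y$. We say that it \emph{reaches $t$ on the right} if $[y,y+mt]\subseteq X$ and its stack is cheapest on this whole interval. These clients give it utility $t$. When the interval contains no other stack, as in all our uses, concavity shows that it suffices to check the endpoint $y+mt$. Note that after a move, every stack other than the mover's new one still costs at least the original $c$.

\begin{lemma}[Moving to an empty point]\label{lem:entry}
If $x,x+1\in X$, then $c(x)+c(x+1)\le1$. Consequently, $c\le\frac{n+1}{2n}$ on both gaps adjacent to a stack of size $n$. In particular, $c\le1$ everywhere.
\end{lemma}
\begin{proof}
If $c(x)+c(x+1)>1$, then both terms are positive, and some empty point $y\in(x,x+1)$ has $y-x<c(x)$ and $x+1-y<c(x+1)$. Since $c$ is $1$-Lipschitz, a facility of utility $1$ moving to $y$ wins all of $[x,x+1]$ and slightly more, a contradiction.

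Now let $x$ lie in the gap to the right of a stack $i$ of size $n$. If $x-1\ge x_i$, then $c(x-1)\ge c(x)-\frac1n$, and so $2c(x)-\frac1n\le1$. Otherwise $c(x)\le\frac1n\le\frac{n+1}{2n}$.
\end{proof}

\begin{lemma}[Joining a stack]\label{lem:join}
Let stack $i$ have size $n$ and right height $\mu$. Let $m$ be the size of the next stack on the right, with $m=0$ if there is none. A facility that joins stack $i$ reaches $\frac{n+m}{n+m+1}\mu$ on the right.
\end{lemma}
\begin{proof}
For this value $t$, we have $x_i+(n+1)t=R_i+\frac{m\mu}{n+m+1}$. If $m=0$, this point is $R_i$, which the stack keeps. Otherwise it lies in the same gap as $R_i$, since the next stack is at distance at least $m\mu$ from $R_i$. The slopes of $c$ there are at least $-1/m$, so the value of $c$ at this point is at least $\mu-\frac{\mu}{n+m+1}=t$.
\end{proof}

\begin{lemma}[Leaving a stack]\label{lem:leave}
Let stack $i$ have size $n\ge2$, right height $\mu$, and no clients to the right of $R_i$. Suppose that $z=v_i-\mu$ is less than $\mu$. If $b\ge0$, the point $R_i+b$ lies in the gap to the right of $x_i$, and $c(R_i+b)\ge\mu$, then $b\le nz-(n-1)\mu$.
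\end{lemma}
\begin{proof}
Suppose not, and move a member of $i$ to $y=R_i+b-\mu$. It reaches $\mu$ on the right. The point $w=y-z$ satisfies $w-x_i>(n-1)z$. We claim that every other stack costs more than $z$ at $w$.

This holds for what remains of stack $i$, and hence for all stacks of size less than $n$ to its left. Stacks on the right cost at least $c(R_i+b)>z$. Finally, let $j$ be a stack of size at least $n$ on the left. All of $U_i$ lies to the right of $x_j$. The part of $U_i$ to the left of $x_i$ has length $nz$, so the leftmost client of $i$ pays at least $z$. Thus $j$ costs at least $z$ there, and more at $w$.

The mover therefore reaches more than $z$ on the left, and earns more than $v_i$.
\end{proof}

\subsection*{Singletons and Bubbles}
Since $c_{-i}$ is $1$-Lipschitz, the cell of a singleton equals its core. We call a singleton \emph{outer} if its cell contains an endpoint of $X$, and \emph{inner} otherwise. We write $g'_-$ and $g'_+$ for one-sided derivatives.

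\begin{lemma}\label{lem:single}
Let $i$ be a singleton and let $g=c_{-i}$.
\begin{enumerate}[(a)]
\item If $i$ is inner, then $g'_+(L_i)+g'_+(R_i)\le0\le g'_-(L_i)+g'_-(R_i)$.
\item Stack $i$ has no up-bubble or down-bubble. It is outer exactly when it is the first or last stack.
\item If $i$ is the first stack, then its left height exceeds its right height, and some stack of size at least $2$ ties with it at $0$. We fix one such stack and call it the {\bf anchor} of $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $L_i+g(L_i)=x_i=R_i-g(R_i)$. When $x_i$ moves in either direction, the two ends follow at speeds $1/(1+g'(L_i))$ and $1/(1-g'(R_i))$, with derivatives taken in that direction. The denominators are positive, because a more distant singleton cannot tie with $i$. The two inequalities say that neither move lengthens the cell.

(b) An up-bubble needs a stack to the left of $i$, so $i$ would be inner. Concavity would then give $g'_+(L_i)\ge g'_+(R_i)>0$, contradicting (a). If $i$ is the first stack and $L_i>0$, then $[0,L_i]$ would be a down-bubble. Conversely, the cell of $i$ contains no other stack.

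(c) If $g(0)>x_i$, a small move to the right loses no client and gains some. So $g(0)=x_i$, and a stack attaining this value from farther away has size at least $2$. The claim about heights holds because $g$ decreases on $[0,R_i]$.
\end{proof}

\begin{lemma}\label{lem:bubble}
Suppose that stack $i$ has right height $\mu$ and an up-bubble $W$, part of which is served by a stack of size $N$. Then $n_i\ge2$, $\mu>v_i/2$, and $|W|\le\frac{v_i}{2}\bigl(1-\frac6N\bigr)$. In particular, $N\ge7$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:single}, $n=n_i\ge2$. Let $j$ serve the start of $W$, so that $n<n_j\le N$. Then $U_i\subseteq[x_j,R_i]$. Put $z=v_i-\mu$. The leftmost client of $i$ is $x_i-n\lambda$ for some $\lambda\ge z$, and the cost of $j$ there is $\mu-n(\lambda+\mu)/n_j$, which must be at least $\lambda$. Hence $\mu-z\ge nv_i/N>0$. Lemma~\ref{lem:leave} now gives
\[
|W|\le nz-(n-1)\mu=\frac{v_i}{2}-\frac{2n-1}{2}(\mu-z)\le\frac{v_i}{2}\Bigl(1-\frac{n(2n-1)}{N}\Bigr),
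\]
and $n(2n-1)\ge6$.
\end{proof}

\begin{corollary}\label{cor:polygon}
A stack of size $n\le6$ has $U_i=I_i$. If $2\le n\le6$, its heights lie in the polygon
\[
P_n=\Bigl\{(\lambda,\mu):\ \lambda+\mu\ge1,\ \ \max(\lambda,\mu)\le\tfrac{n+1}{2n},\ \ \min(\lambda,\mu)\ge\tfrac{n-1}{n}\max(\lambda,\mu)\Bigr\}.
\]
In particular, both heights are at least $\frac{n-1}{2n-1}$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:bubble}. The three constraints are $v_i\ge1$, Lemma~\ref{lem:entry}, and Lemma~\ref{lem:leave} with $b=0$.
\end{proof}

A singleton with heights $(h,q)$ has $h+q\ge1$. If its left and right neighbors have sizes $m$ and $a$ (zero if absent), then also
\begin{equation}\label{eq:joinsingle}
\frac{m+1}{m+2}\,h+\frac{a+1}{a+2}\,q\le1 .
\end{equation}
This is clear if $h+q=1$. Otherwise, let a facility of utility $1$ join the singleton and apply Lemma~\ref{lem:join}. In particular, an inner singleton has $h+q\le\frac32$.

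\begin{lemma}\label{lem:two}
Let a singleton $A$ with heights $(h,q)$ be followed by a singleton $B$, with heights $(q,s)$.
\begin{enumerate}[(a)]
\item We have $q\ge\frac12\max(h,s)$.
\item If $A$ is inner, then $q\ge\frac{13}{20}h$.
\item If both are inner and $h>\frac78$, then some large stack $j$ satisfies $|x_j-L_A|\le n_j+3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two cells touch by Lemma~\ref{lem:single}(b), and other stacks exist by Lemma~\ref{lem:single}(c). Let $g$ be the minimum cost over these other stacks. It is concave on $[L_A,R_B]$, with $g(L_A)\ge h$ and $g(R_B)\ge s$. Let $B$ join $A$. On the left it reaches $\gamma h$, where $\gamma=\frac23$ if $A$ is inner and $\gamma=\frac12$ otherwise.

(a) By symmetry, assume $h\ge s$. Then $g\ge s$ on $[L_A,R_B]$, so the mover reaches $\min(s,q+\frac s2)$ on the right. Hence $\gamma h+\min(s,q+\frac s2)\le q+s$. If $q\ge s/2$, this gives $q\ge h/2$. Otherwise it gives $\gamma h\le s/2$, so $h=s$ and $A$ is outer. By symmetry $B$ is outer as well, which leaves no room for another stack.

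(b) By (a) we may assume $s<\frac43h$. Put $t=q+s-\frac23h>0$ and $y=x_A+2t=R_B-(\frac43h-s)$. The move is not profitable, so $g(y)\le t$. Concavity gives $g(y)\ge s+(h-s)\frac{4h/3-s}{h+2q+s}$, and therefore
\[
q-\tfrac23h\ \ge\ \frac{(h-s)(\frac43h-s)}{h+2q+s}\ \ge\ -\frac{h}{72}.
\]
For the last step, the numerator is at least $-h^2/36$, and it is negative only if $s>h$, when the denominator exceeds $2h$. Finally, $\frac23-\frac1{72}>\frac{13}{20}$.

(c) Now $s\le1<\frac43h$, $q<\frac58$ and $t\le\frac32-\frac23h<1$. As in (b), some stack $j\ne A,B$ has $c_j(y)\le t$. Suppose that $n_j\le4$. If $j$ is on the right, then $c_j(y)\ge s+\frac14(\frac43h-s)=t+h-q-\frac s4>t$. If $j$ is on the left, then $c_j(y)\ge h+\frac14(h+2t)>t$. So $j$ is large, and $|x_j-L_A|\le n_jt+2t+h\le n_j+3$.
\end{proof}

\begin{lemma}\label{lem:next}
Let a singleton $A$ with heights $(h,q)$ be followed by a stack $B$, and let stack $j$ serve the clients just to the right of $R_A$.
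\begin{enumerate}[(a)]
\item Either $j=B$ and the left height of $B$ is $q$, or $n_j\ge\max(7,n_B)$ and the left height of $B$ lies in $(\frac12,q)$. In both cases $q\ge\frac{n_j-1}{n_j+1}h$.
\item If $A$ is the first stack and its anchor is not large, then the anchor is $B$, $j=B$, and $q=\frac{n_B-1}{n_B+1}h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $A$ has no up-bubble, its cell is followed by the core of $B$ or by the down-bubble of $B$. In the second case apply Lemma~\ref{lem:bubble}. In both cases $j$ is on the right, and $h\le c_j(L_A)=q+(h+q)/n_j$.

(b) Let the anchor have size $N\in\{2,3,4\}$, so that it is located at $Nh$. If it is $B$, then $c_{-A}=c_B$ on $[0,x_B]$ by concavity, and the claims follow. Otherwise $n_B<N$, and $[0,Nh]$ contains $U_A$, $U_B$ and the left part of the anchor's core. We have $q+|U_B|\ge\frac h2+1$, by Lemma~\ref{lem:two}(a) if $n_B=1$ and by $|U_B|\ge2$ if not. Hence $Nh\ge\frac32h+1+\frac{N(N-1)}{2N-1}$. This is false for $h\le1$ and $N=2,3,4$.
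\end{proof}

\section{Price of Anarchy}
We now show that $\sum_i\Phi_i\le0$, except in one explicit placement with five facilities. Let
\[
f(t)=t^2-2\alpha t+\beta=(t-\alpha)^2-(\alpha^2-\beta),
\]
where $\alpha=0.601532\ldots$ and $\alpha^2-\beta=0.038796\ldots$. A stack of size $n\le6$ with heights $(\lambda,\mu)$ has excess $n\bigl(f(\lambda)+f(\mu)\bigr)$. The function $f$ is convex, decreases up to $\alpha$, increases afterwards, and is negative on $[0.405,\,0.798]$. The constants were chosen so that, exactly,
\begin{equation}\label{eq:tight}
f(1)+3f(\tfrac13)+3f(\tfrac23)+3f(\tfrac49)+2f(\tfrac59)=0 .
\end{equation}
We repeatedly bound a convex function on a polygon or an interval by its values at the vertices. The values used most often, rounded to five places, are as follows.
\begin{center}\small
\begin{tabular}{c|ccccccccc}
$t$&$1/3$&$3/8$&$2/5$&$5/12$&$3/7$&$4/9$&$0.47$&$1/2$&$0.53$\\
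$10^5f(t)$&$3313$&$1252$&$182$&$-462$&$-888$&$-1412$&$-2150$&$-2849$&$-3368$\\\hline
$t$&$5/9$&$4/7$&$3/5$&$5/8$&$2/3$&$3/4$&$7/8$&$9/10$&$1$\\
$10^5f(t)$&$-3668$&$-3789$&$-3879$&$-3825$&$-3455$&$-1675$&$3599$&$5029$&$11998$
\end{tabular}
\end{center}

\subsection*{Bounding the Excess of a Stack}

\begin{lemma}\label{lem:stack}
On $P_2$ we have $f(\lambda)+f(\mu)\le-0.0014$, so pairs have negative excess. The excess is at most $-0.11$ for a triple, at most $-0.187$ for a stack of size $4$, and at most $-(0.21+0.003N)$ for a stack of size $N\ge5$.
\end{lemma}
\begin{proof}
Up to symmetry, the vertices of $P_n$ are $(\frac{n-1}{2n-1},\frac{n}{2n-1})$, $(\frac{n^2-1}{2n^2},\frac{n+1}{2n})$ and $(\frac{n+1}{2n},\frac{n+1}{2n})$. At these points $f(\lambda)+f(\mu)$ is at most $-0.0014$, $-0.0369$, $-0.04677$ and $-0.0508$ for $n=2,3,4,5$, respectively. Since $P_6\subseteq P_5$, this settles all sizes up to $6$.

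Now let stack $j$ have size $N\ge7$, and put $\sigma=\frac14(1-\frac6N)$. Outside its core, $U_j$ consists of intervals, at most one in each bubble. Let $J=[y,y+b]$ be one of them, say in the up-bubble of a stack $i$ with right height $\mu$. We have $|I_i|\ge2v_i\ge2$: if $n_i\le6$ then $|I_i|=n_iv_i$, and otherwise $|I_i|\ge7\mu$. So Lemma~\ref{lem:bubble} gives $b\le\sigma|I_i|$. It also gives $b<\mu<1$ and $y-x_i\ge2\mu>1$.

The slopes of $c$ on this gap are at most $\frac12$, so $c(y+b-1)\ge c(y)-\frac{1-b}{2}$. By Lemma~\ref{lem:entry},
\[
\int_J(2c-1)=b\bigl(c(y)+c(y+b)-1\bigr)\le\frac{b(1-b)}{2}\le\frac{\sigma(1-2\sigma)}{2}\,|I_i| .
\]
For the last step, write $b=\theta|I_i|\ge2\theta$ with $\theta\le\sigma<\frac14$.

Every client of $j$ lies in a gap adjacent to a stack of size at least $2$, and so pays at most $\frac34$. The core $I_i$ lies between $x_j$ and $J$, and different intervals $J$ have different cores. Thus these cores and $U_j$ fit, without overlapping, in an interval of length $\frac32N$. As $|U_j|\ge N$, the cores have total length at most $N/2$. Hence
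\[
|U_j\setminus I_j|\le\frac{\sigma N}{2},\qquad \int_{U_j\setminus I_j}(2c-1)\le\frac{\sigma(1-2\sigma)N}{4}=\frac N{32}-\frac{9}{8N}.
\]

Write the heights of $j$ as $\frac12-e_1$ and $\frac12-e_2$. The first bound gives $e_1+e_2\le\frac\sigma2$, and Lemma~\ref{lem:entry} gives $e_1,e_2\ge-\frac1{2N}$. On this triangle, $e_1^2+e_2^2\le(\frac18-\frac1{4N})^2+\frac1{4N^2}$. Using $2\alpha>1$ and $|U_j|\ge N$, we obtain
\begin{align*}
\Phi_j&\le\int_{U_j}(2c-1)+(1-2\alpha+2\beta)N
=2Nf(\tfrac12)+N(e_1^2+e_2^2)+\int_{U_j\setminus I_j}(2c-1)\\
&\le N\Bigl(2f(\tfrac12)+\frac3{64}\Bigr)-\frac1{16}-\frac{13}{16N}
\le-\frac N{100}-\frac1{16}-\frac{13}{16N}.
\end{align*}
Finally, $0.007N+\frac{13}{16N}\ge2\sqrt{0.007\cdot13/16}>0.15$.
\end{proof}

\subsection*{Payments by Large Stacks}
Call a singleton \emph{positive} if its excess is positive. Its heights lie outside $P_2$, so the larger one exceeds $\frac23$. They are also distinct, by \eqref{eq:joinsingle} and Lemma~\ref{lem:single}(c). We describe everything for a positive singleton $A$ with heights $(h,q)$, where $h>q$; the others are treated as mirror images. By Lemma~\ref{lem:single}(c), $A$ is followed by a stack $B$. Let $j$ be as in Lemma~\ref{lem:next}. By \eqref{eq:joinsingle} we have $\frac12h+\frac23q\le1$. Checking the vertices $(\frac12,\frac12)$, $(\frac23,\frac13)$, $(1,\frac12)$, $(1,\frac34)$, $(\frac67,\frac67)$ gives
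\begin{equation}\label{eq:half}
\Phi_A\le0.1033\qquad\text{if }q\ge h/2 .
\end{equation}

\begin{definition}
A positive singleton $A$ has one of four types.
\begin{enumerate}[label=Type \arabic*.,leftmargin=*]
\item $A$ is inner, and either $B$ is a singleton or $j$ is large.
\item $A$ is outer, its anchor is large, and $q\ge h/2$.
\item $A$ is outer, its anchor is large, and $q<h/2$.
\item None of the above holds.
\end{enumerate}
\end{definition}

By Lemmas~\ref{lem:two}(a) and~\ref{lem:next}, in Type 3 the stack $j=B$ is a pair, and in Type 4 the stack $j=B$ has size $2$, $3$ or $4$.

We now move excess between stacks, keeping the total fixed. A stack \emph{pays} an amount for $A$ by taking over that much of its excess. In Type 1, a large stack chosen in the next lemma pays $\Phi_A$. In Type 2, the anchor pays $\Phi_A$. In Type 3, the anchor pays $0.1$.

\begin{lemma}\label{lem:pay}
The payers in Type 1 can be chosen so that a large stack of size $N$ pays at most $0.105+0.0015N$ for the singletons on either one side of it. If it pays for no outer singleton on that side, it pays at most $0.072+0.0015N$ there.
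\end{lemma}
\begin{proof}
Let $A$ be of Type 1. By Lemmas~\ref{lem:two}(b) and~\ref{lem:next}(a), $q\ge\frac{13}{20}h$. Also $q\le h$ and $1\le h+q\le\frac32$. The part of this polygon with $h\le\frac78$ has vertices $(\frac12,\frac12)$, $(\frac{20}{33},\frac{13}{33})$, $(\frac78,\frac{91}{160})$, $(\frac78,\frac58)$, $(\frac34,\frac34)$, and $f(h)+f(q)<0$ at each. The only other vertex is $(\frac{10}{11},\frac{13}{22})$. Hence
\[
h>\tfrac78,\qquad 1.44<|U_A|\le1.5,\qquad \Phi_A\le0.0172 .
\]
We choose as payer a large stack, of size $N$ say, within distance $N+3$ of $L_A$. If $j$ is large, take $j$. If $B$ is an inner singleton, use Lemma~\ref{lem:two}(c). If $B$ is an outer singleton, take its anchor, which is large by Lemma~\ref{lem:next}(b), lies to the left of $A$, and is within distance $N$ of the right end of $X$.

Suppose that a stack of size $N$ pays for $m\ge1$ singletons of Type 1 on one side. Each of their cells has an endpoint whose distance from the payer lies in $(\frac78N,N+3]$, because the payer costs more than $\frac78$ there. So all of these cells except the nearest lie at distances between $\frac78N$ and $N+4.5$. Thus $1.44(m-1)\le\frac N8+4.5$, and $0.0172m\le0.072+0.0015N$.

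Suppose that it also pays for an outer singleton on that side, with heights $h'>q'$. By Lemmas~\ref{lem:two}(a) and~\ref{lem:next}(a), $q'\ge h'/3$. So the cell of this singleton begins at distance $Nh'-h'-q'\le N-\frac43$. Now $1.44(m-1)\le\frac N8-\frac43$, and $0.0172m\le0.0013+0.0015N$. The outer singleton adds at most $0.1033$, by \eqref{eq:half}.
\end{proof}

\subsection*{Handing On Debts}
Let $A$ be of Type 3 or 4. Put $\varphi=f(h)-0.1<0.02$ in Type 3, and $\varphi=f(h)$ in Type 4. Let $B,C,D,E$ be the stacks following $A$, as far as they exist, and define
\[
\delta_1=\varphi+f(q),\qquad\delta_2=\delta_1+\Phi_B,\qquad\delta_3=\delta_2+\Phi_C,\qquad\delta_4=\delta_3+\Phi_D .
\]
If $\delta_1>0$, then $A$ hands this \emph{first debt} to $B$. A stack of size at least $3$ keeps any debt it receives. A singleton or a pair adds its own excess to the debt and, if the sum is positive, hands the sum to the next stack in the same direction. In this way $\delta_2,\delta_3,\delta_4$ may become a \emph{second}, \emph{third} and \emph{fourth debt}.

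We first follow a single chain with $\delta_1>0$. We will see that a next stack exists whenever it is needed, that the chain never enters a positive singleton, and that there is no fifth debt. The following lemma is used for both $B$ and $D$.

\begin{lemma}\label{lem:shield}
Let $S$ be a stack of size $n\in\{2,3\}$ with heights $(\lambda,\mu)$. Call $S$ {\bf shielded} if $\lambda<h/2$ and every stack of size at least $2$ to its left costs more than $h$ at $x_S$. A shielded stack has the following properties.
\begin{enumerate}[(a)]
\item It is followed by a stack $T$.
\item If $n=2$ and $n_T\ge2$, then $\lambda\ge\frac23\mu$.
\item If $n=2$ and $n_T=1$, then $T$ is inner, has left height $\mu$, and ties at $R_T$ with no stack to its left. If $\mu'$ is its right height and $m$ is the size of the stack after it, then $\lambda\ge\frac{m+1}{m+2}\mu'$.
\end{enumerate}
\end{lemma}
\begin{proof}
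By Corollary~\ref{cor:polygon}, $\lambda<\frac12<\mu\le2\lambda<h$. In each part, a member of $S$ moves to the right. Stacks to the left of $S$ can then be ignored at costs up to $h$: those of size at least $2$ cost more than $h$, and singletons cost more than the remainder of $S$.

(a) Suppose that $S$ is last. Choose $w$ with $\frac{n}{n-1}\lambda<w<\min(h,\frac n{n-1}\mu)$, and move to $R_S-w$. The mover reaches $w$ on the right and $\mu-\frac wn$ on the left, which is more than $\lambda+\mu$ in total.

For (b) and (c), note that once a member has left the pair $S$, every stack other than the mover's costs at least $\mu$ at $x_S+\mu$.

(b) Move to $R_S$. The mover reaches $\mu$ on the left. It reaches $\frac23\mu$ on the right, where the slopes of $c$ are at least $-\frac12$. So $\frac53\mu\le\lambda+\mu$.

(c) As $\mu<h$, the stack $S$ has no up-bubble. So $T$ has left height $\mu$, and $x_T=x_S+3\mu$. Joining $T$ reaches $\mu$ on the left and $\frac{m+1}{m+2}\mu'$ on the right. This proves the inequality, also for $m=0$, and hence $\mu'\le2\lambda<h$. At $R_T$ the pair $S$ costs $(3\mu+\mu')/2>\mu'$, and the other stacks on the left also cost more than $\mu'$. By Lemma~\ref{lem:single}(c), $T$ is inner.
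\end{proof}

Define $\psi(t)=f(1)+3f(\frac23)+3f(t)$, which is decreasing for $t\le\frac12$. Here $f(1)+3f(\frac23)\approx0.01632$.

\begin{lemma}[The second debt]\label{lem:second}
Suppose that $\delta_1>0$ and that $B$ is a pair, with heights $(q,s)$.
\begin{enumerate}[(a)]
\item We have $s>q$ and $s>0.53$.
\item If $\delta_2>0$, then $s>\frac35$, $q<h/2$, $B$ is shielded, $C$ is a singleton, and $\delta_2+f(s)\le\psi(q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In Type 3 we have $q<\frac12<s$. If $A$ is outer and of Type 4, then $q=h/3$ by Lemma~\ref{lem:next}(b), and $(q,s)\in P_2$ forces $(h,q,s)=(1,\frac13,\frac23)$.

Let $A$ be inner. By \eqref{eq:joinsingle}, $\frac23h+\frac34q\le1$. If $q\ge\frac23h$, then $(h,q)$ lies in the polygon with vertices $(\frac12,\frac12)$, $(\frac35,\frac25)$, $(\frac67,\frac47)$, $(\frac{12}{17},\frac{12}{17})$, where $\Phi_A<0$. So $q<\frac23h$. A member of $B$ that joins $A$ reaches $\frac23h$ on the left. It reaches $t=\min(q,s)$ on the right: at $x_A+2t$, the remainder of $B$ costs $3q-2t\ge t$, stacks to the left of $A$ cost more than $h$, and stacks to the right of $B$ cost more than $s$. Hence $\frac23h+\min(q,s)\le q+s$, and so $s\ge\frac23h>q$.

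In every case, $s>q$ and
\begin{equation}\label{eq:phi}
\varphi\le\max\bigl(0.02,\ f(\tfrac32s)\bigr).
\end{equation}
If $s\le0.53$, then $\delta_1\le0.02+f(0.47)<0$, a contradiction.

(b) Here $\delta_2=\varphi+3f(q)+2f(s)$. If $s\le\frac35$, then \eqref{eq:phi} and the vertices $(\frac25,\frac35)$, $(\frac12,\frac12)$, $(\frac35,\frac35)$ for $(q,s)$ give $\delta_2\le f(\frac9{10})-0.072<0$. So $s>\frac35$.

If $q\ge h/2$, then $A$ is inner, and $h>\frac34$ because $(h,q)\notin P_2$. So $(h,q)$ lies in the polygon with vertices $(\frac34,\frac38)$, $(\frac34,\frac12)$, $(\frac67,\frac47)$, $(\frac{24}{25},\frac{12}{25})$. There $f(h)+3f(q)\le0.021$, while $2f(s)\le2f(\frac34)<-0.033$. So $q<h/2$. Stacks to the left of $A$ cost at least $h$ at $L_A$, so $B$ is shielded, and $C$ exists.

We next show that if $A$ is inner and $q+s>1$, then
\begin{equation}\label{eq:joinB}
\frac h2+\frac{n_C+2}{n_C+3}\,s\le1 .
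\end{equation}
Let a facility of utility $1$ join $B$. It reaches $\frac{n_C+2}{n_C+3}s$ on the right and $\frac34q$ on the left. The enlarged stack also wins clients beyond $A$. Indeed, for $\frac32q\le t\le\frac{3q+2h}{4}$, the Lipschitz property gives
\[
c(x_B-3t)\ge c(L_A)-|h+3q-3t|\ge t .
\]
These points lie in $X$, since they are within distance $h$ of $L_A$ and $A$ is inner. They add $\frac{2h-3q}{4}$ to the mover's utility, which proves \eqref{eq:joinB}.

Suppose that $n_C\ge2$. By Lemma~\ref{lem:shield}(b), $q\ge\frac23s>\frac25$, and so $q+s>1$. In Type 3, this gives $\delta_2<0.02+3f(\frac25)+2f(\frac34)<0$. Otherwise $A$ is inner, and \eqref{eq:joinB} gives
\[
\delta_2\le f\bigl(\min(\tfrac32s,\,2-\tfrac85s)\bigr)+3f(\tfrac23s)+2f(s).
\]
The right side is convex between the points $s=\frac35,\frac{20}{31},\frac34$, and is below $-0.006$ at each. So $n_C=1$.

It remains to show that $\varphi+3f(s)\le f(1)+3f(\frac23)$. In Type 3, the left side is negative. In Type 4, we have $h\le\min(\frac32s,2-\frac32s)$. The second bound follows from \eqref{eq:joinB} if $q+s>1$, and from $s\le\frac23$ and $h\le1$ if $q+s=1$. Checking $s=\frac35,\frac23,\frac34$ shows that the maximum is at $s=\frac23$.
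\end{proof}

For the next two lemmas, assume that $B$ hands on a second debt. Let $C$ have heights $(s,r)$. By Lemma~\ref{lem:shield}(c), $D$ exists; let $d$ be its size and $p$ its right height. We know that
\begin{equation}\label{eq:third}
\tfrac13\le q<\tfrac12,\qquad \tfrac35<s\le\min(\tfrac34,2q)<h,\qquad q\ge\tfrac{d+1}{d+2}\,r,\qquad\delta_3\le\psi(q)+f(r).
\end{equation}
In particular, $r<\frac34$. By Lemma~\ref{lem:next}(a), the left height of $D$ is either $r$ or lies in $(\frac12,r)$.

\begin{lemma}\label{lem:CD}
The singleton $C$ is not positive. If $d\in\{2,3\}$ and $r<h/2$, then $D$ is shielded, and:
\begin{enumerate}[(a)]
\item if $d=2$ and $r\le\frac23s$, then $\frac{n_E+2}{n_E+3}\,p\le\frac25(r+s)$;
\item if $d=2$ and $r>\frac23s$, then $p\le\frac{10}{7}r$;
\item if $d=3$ and $r\le\frac34s$, then $\frac45p\le\frac s2+\frac r3$.
\end{enumerate}
In cases (a) and (b), $r\ge\frac9{23}$.
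\end{lemma}
\begin{proof}
Let $d\in\{2,3\}$ and $r<h/2$. Then $D$ has left height $r$, and $x_D-x_B=3s+(d+1)r\ge3$. So $B$ costs more than $h$ at $x_D$, as do all stacks to the left of $A$. Hence $D$ is shielded, and $E$ exists.

Let $C$ give up its utility $r+s$ and join $D$. On the right it reaches $\frac{d+n_E}{d+n_E+1}p$. The enlarged stack ties with $B$ at $x_B+2t$, where $t=\frac{3s+(d+1)r}{d+3}$. In cases (a) and (c) we have $t\le s$, so this point lies in $U_B$, and the mover reaches $t$ on the left. This gives both inequalities.

In case (b) we have $t>s$, and the mover reaches $\min(s,p)$ on the left. Indeed, at $x_D-3\min(s,p)$, the pair $B$ and all stacks before it cost more than $s$, and all stacks after $D$ cost more than $p$. So $\min(s,p)+\frac34p\le r+s$. Thus either $p\le\frac43r$ or $p\le\frac47(r+s)<\frac{10}7r$.

In case (a), $\frac34(1-r)\le\frac25(r+\frac34)$ gives $r\ge\frac9{23}$. In case (b), $r>\frac25$.

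Finally, if $C$ were positive, then $(s,r)\notin P_2$, so $r<s/2\le\frac38$. Lemmas~\ref{lem:two}(a) and~\ref{lem:next}(a) would force $d=2$, and case (a) would give $r\ge\frac9{23}>\frac38$.
\end{proof}

\begin{lemma}[The third and fourth debts]\label{lem:third}
Suppose that $\delta_3>0$. Then $d\le6$, and the following hold.
\begin{enumerate}[(a)]
\item If $d=1$, then $p<r<\frac35$, $D$ is not positive, and $\delta_4\le0$.
\item If $d=2$, then $r<0.53$. If moreover $\delta_4>0$, then $\delta_4<0.025$, the stack $E$ is a singleton that is not positive, its left height is $p\in(\frac59,\frac{14}{23})$, and $\delta_4+\Phi_E\le0$.
\item If $d=3$, then $r<\frac12$ and $\delta_4\le0$.
\item If $d=4$, then $\delta_3\le0.08$.
\item If $d\in\{5,6\}$, then $\delta_3\le0.032$, and $D$ is not the anchor of a singleton on its left.
\end{enumerate}
\end{lemma}
\begin{proof}
We use \eqref{eq:third} throughout.

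\smallskip\noindent\emph{Sizes $d\ge4$.} If $d\ge7$, then $r\ge\frac34s>0.45$ by Lemma~\ref{lem:next}(a). So $f(r)<-0.015$ and $q\ge\frac23s$. If $s\ge\frac58$, then $\delta_3\le\psi(\frac5{12})-0.015<0$. If $s<\frac58$, then \eqref{eq:phi} gives $\delta_3\le f(\frac{15}{16})+3f(\frac25)+3f(\frac58)<0$. Hence $d\le6$.

If $d=4$, then $r\ge\frac37$ and $\delta_3\le\psi(\frac5{14})<0.08$. If $d\in\{5,6\}$, then $r\ge\frac49$ and $\delta_3\le\psi(\frac8{21})+f(\frac49)<0.032$. In this case $x_D\ge h+3(q+s)+(d+1)r>d$, whereas an anchor of the first stack would satisfy $x_D\le d$.

\smallskip\noindent\emph{Size $d=1$.} Let $g=c_{-C}$. Since $g'_-(L_C)\le\frac12$, Lemma~\ref{lem:single}(a) gives $g'_-(R_C)\ge-\frac12$. No stack on the left ties with $C$ at $R_C$, by Lemma~\ref{lem:shield}(c). So some stack of size $N\ge2$ beyond $D$ does. It costs at least $s$ at $L_C$ and at least $p$ at $R_D$, which means that
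\[
\frac{s-r}{s+r}\le\frac1N\le\frac{r-p}{r+p}.
\]
Hence $p<r$ and $r^2\ge ps>\frac35(1-r)$, so $r>0.53$. If $r\in[\frac35,\frac23]$, then $\delta_3\le\psi(\frac25)+f(\frac23)<0$. If $r>\frac23$, then $\delta_3\le\psi(\frac49)<0$. So $r<\frac35$, and $D$ is not positive. Finally, $\delta_4\le\psi(\frac23r)+2f(r)+f(1-r)$, which is negative at $r=0.53$ and at $r=\frac35$.

\smallskip\noindent\emph{Sizes $d=2,3$ with $r\ge\frac12$.} If $d=3$, then $r<\frac58$ and $\delta_3\le\psi(\frac25)+f(\frac12)<0$. If $d=2$, then $r<\frac23$, and $r\ge0.53$ would give $\delta_3\le\psi(0.3975)+f(0.53)<0$. So $r<0.53$ and $\delta_3\le\psi(\frac38)+f(\frac12)<0.026$. The left height of $D$ lies in $[\frac12,0.53)$ and $p>0.47$, so $\Phi_D\le2f(\frac12)$ and $\delta_4<0$.

\smallskip\noindent\emph{Sizes $d=2,3$ with $\frac h2\le r<\frac12$.} Both $(q,s)$ and $(r,p)$ lie in $P_2$, and $\varphi\le f(2r)$. Therefore
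\[
\delta_4\le-3\cdot0.0014+f(2r)+3f(r)+2f(p).
\]
The last three terms sum to less than $0.002$ at the vertices $(r,p)=(\frac13,\frac23)$, $(\frac38,\frac34)$, $(\frac12,\frac34)$, $(\frac12,\frac12)$. So $\delta_4<0$.

\smallskip\noindent\emph{Size $d=3$ with $r<\frac h2$.} If $r\ge\frac5{12}$, then $\delta_3\le\psi(\frac13)+f(\frac5{12})<0.112$. The vertices $(r,p)=(\frac5{12},\frac7{12})$, $(\frac5{12},\frac23)$, $(\frac12,\frac23)$, $(\frac12,\frac12)$ give $\Phi_D<-0.117$. If $\frac25\le r<\frac5{12}$, then $\frac7{12}<p<\frac58$, and Lemma~\ref{lem:CD}(c) gives $q\ge\frac s2\ge\frac45-\frac{17}{15}r$. Thus $\delta_4\le\psi(\frac45-\frac{17}{15}r)+4f(r)+3f(\frac58)$, which is below $-0.008$ at $r=\frac25$ and at $r=\frac5{12}$.

\smallskip\noindent\emph{Size $d=2$ with $r<\frac h2$.} This is the tight case. We have $\delta_4\le\psi(q)+3f(r)+2f(p)$. By Lemma~\ref{lem:CD}, $r\ge\frac9{23}$ and
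\[
1-r\le p\le\max\bigl(\tfrac8{15}(r+\tfrac34),\ \tfrac{10}7r\bigr)\le2\max(r,\tfrac49)-\tfrac14 .
\]
If $r\ge\frac49$, use $q\ge\frac34r$. The function $\psi(\frac34r)+3f(r)+2f(p)$ is zero at $(r,p)=(\frac49,\frac59)$ by \eqref{eq:tight}. It is negative at the other vertices $(\frac49,\frac{23}{36})$, $(\frac12,\frac34)$, $(\frac12,\frac12)$. So $\delta_4\le0$.

Now suppose that $r<\frac49$ and $\delta_4>0$. Then $\frac59<p\le\frac{23}{36}$, so $f(p)\le f(\frac59)$. By \eqref{eq:tight},
\[
\delta_4\le G(q,r):=3\bigl(f(q)-f(\tfrac13)+f(r)-f(\tfrac49)\bigr).
\]
The function $G$ is convex and decreasing in $q\le\frac12$, with $G(\frac13,\frac49)=0$ and $G(\frac38,\frac9{23})<0$. So $q<\ell(r)$, where $\ell$ is the affine function with $\ell(\frac49)=\frac13$ and $\ell(\frac9{23})=\frac38$. Comparing values at these two endpoints, we get
\begin{equation}\label{eq:below}
q<1-\tfrac32r\qquad\text{and}\qquad r+2q<\tfrac{105}{92}.
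\end{equation}
If $r>\frac23s$, then $q\ge1-s>1-\frac32r$. So Lemma~\ref{lem:CD}(a) applies. If $n_E\ge2$, it gives $1-r\le p\le\frac r2+q$, again contradicting \eqref{eq:below}. Hence $E$ is a singleton, and
\[
1-r\le p\le\tfrac8{15}(r+2q)<\tfrac{14}{23}.
\]
This also yields $q\ge\max(\frac13,\frac{15-23r}{16})$. Evaluating $G$ at $(\frac13,\frac49)$, $(\frac13,\frac{29}{69})$ and $(\frac38,\frac9{23})$ gives $\delta_4<0.025$.

By Lemma~\ref{lem:shield}(c), $E$ is inner, and its heights $(p,p')$ satisfy $\frac9{23}<1-p\le p'\le\frac32r<\frac23$. So $E$ is not positive, and $\delta_4+\Phi_E<0.025+f(\frac59)+f(\frac9{23})<0$.
\end{proof}

\subsection*{Bounding the Price of Anarchy}
We now run all chains, in both directions, each computed on its own as above. A chain starts at a positive singleton and never enters another one. Hence a stack receives at most one debt from each side. It remains to examine stacks where two chains meet.

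\begin{lemma}\label{lem:meet}
Suppose that a stack of size at most $4$ receives a debt from both sides. Then either its excess and the two debts sum to at most $0$, or the whole placement consists of a singleton, a triple and a singleton, at the points $1$, $3$ and $5$ of $X=[0,6]$.
\end{lemma}
\begin{proof}
\emph{Size $1$.} Second and fourth debts come from a pair, and enter at a height greater than $\frac35$ and at a height in $(\frac59,\frac{14}{23})$, respectively. A third debt enters at the strictly larger height, which is less than $\frac35$. So a third debt can meet only a fourth debt.

Suppose that one debt is a second debt, and use its notation. The other debt comes from a pair, so $q\ge\frac34r$. If it is also a second debt, then $r>\frac35$, and Lemma~\ref{lem:second}(b), applied to both chains, bounds the sum by $2\psi(\frac9{20})<0$. If it is a fourth debt, the sum is at most $\psi(\frac5{12})+f(\frac59)+0.025<0$.

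In the remaining cases both heights lie in $(\frac59,\frac{14}{23})$. A third debt is then at most $\psi(\frac{10}{27})+f(\frac59)<0.025$. So the sum is at most $0.05+2f(\frac59)<0$.

\smallskip\noindent\emph{Size $2$.} A first debt enters at the smaller height, and the other height then exceeds $0.53$. A third debt enters at a height below $0.53$. So both debts are third debts, and both heights lie in $(0.47,0.53)$. Each debt is at most $\psi(\frac34r)+f(r)$ for its own $r$. This is below $0.065$ for $r\ge0.47$, and below $0.026$ on a side where $r\ge\frac12$. The excess is at most $2(f(0.47)+f(0.53))<-0.11$.

\smallskip\noindent\emph{Size $3$.} On one side the height is at least $\frac12$, and the debt there must be a first debt. A first debt from an outer singleton enters at height $q=h/2\le\frac12$. For an inner singleton, \eqref{eq:joinsingle} gives $h\le\frac32-\frac65q$, so $q\ge0.53$ would give $\delta_1\le f(0.864)+f(0.53)<0$. Hence both heights lie in $(0.47,0.53)$, and the excess is below $-0.165$.

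At such heights, a first debt from an inner singleton is at most $f(0.936)+f(0.47)<0.054$. A third debt is at most $\psi(\frac38)<0.054$. A first debt from an outer singleton is at most $0.1033$, by \eqref{eq:half}. So the sum is negative unless both debts come from outer singletons. In that case both heights of the triple are $\frac12$ and both singletons have $h=1$, which is the exceptional placement.

\smallskip\noindent\emph{Size $4$.} A first debt is at most $f(\min(1,\frac53q))+f(q)$. Checking $q=\frac37,\frac35,\frac58$ shows that this is below $0.082$. A third debt is at most $0.08$, and the excess is at most $-0.187$.
\end{proof}

\begin{theorem}\label{thm:main}
For uniformly distributed clients on an interval and every $k\ge2$, every pure Nash equilibrium costs at most $\frac{942}{841}$ times the optimum. Equality is attained for $k=12$, so
\[
\max_{k\ge2}\ \mathrm{PoA}(k)=\frac{942}{841}\approx1.120 .
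\]
\end{theorem}
\begin{proof}
The exceptional placement of Lemma~\ref{lem:meet} has cost $2$, against an optimum of $\frac95$. Its ratio is $\frac{10}9<\frac{942}{841}$.

In any other equilibrium, carry out all payments and hand on all debts. This preserves the total excess, and we claim that every stack ends with a balance of at most $0$.
\begin{itemize}
\item A positive singleton receives no debt, and any part of its excess that is not paid is handed on.
\item Any other stack of size at most $4$ that receives no debt has excess at most $0$, by Lemma~\ref{lem:stack}.
\item A singleton or pair that receives one debt hands on any positive sum. Lemmas~\ref{lem:second}--\ref{lem:third} show that this is always possible.
\item A stack of size $3$ or $4$ that receives one debt absorbs it, by \eqref{eq:half} and Lemmas~\ref{lem:stack} and~\ref{lem:third}.
\item A stack of size at most $4$ that receives two debts absorbs both, by Lemma~\ref{lem:meet}. In particular, neither chain continues past it.
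\item A large stack of size $N$ takes on at most $0.105+0.0015N$ from each side. This follows from Lemma~\ref{lem:pay}, since by Lemma~\ref{lem:third} a debt is at most $0.032$ and arrives only from a side on which the stack pays for no outer singleton. Its own excess is at most $-(0.21+0.003N)$.
\end{itemize}
Hence $\sum_i\Phi_i\le0$, and Proposition~\ref{prop:excess} gives the upper bound. The matching equilibrium is given in Proposition~\ref{prop:twelve}.
\end{proof}

\section{Conclusion and Future Directions}
We have shown that once at least two facilities compete under facility synergy, their self-interest raises the total client cost by a factor of at most $\frac{942}{841}$, and that this constant is exact. Bubbles do not occur in the worst equilibrium that we construct. They matter to the analysis nonetheless, because a deviation can create one, as in the proof of \eqref{eq:joinB}.

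We have not determined $\mathrm{PoA}(k)$ for each individual $k$. Our worst equilibrium relies on the two ends of the interval, and for large markets we know only that
\[
\frac{2710}{2523}\le\limsup_{k\to\infty}\mathrm{PoA}(k)\le\frac{942}{841}.
\]
Finding this limit is a natural next step. So is finding the exact value on a circle, and for the costs $|x-x_i|/n_i^{\,p}$ proposed in \cite{ALP}.

\appendix
\section{Lower Bounds on the Price of Anarchy}
Here we scale $X$ so that all positions are integers. Two observations reduce each equilibrium check to a short list.

\paragraph{Moves to an empty point.} Remove the mover, and suppose that it re-enters in a gap of length $\ell$. It wins clients only inside this gap. Depending on the sizes of the stacks bounding the gap, with $0$ standing for an end of $X$, its utility is at most the following.
\begin{center}
\begin{tabular}{c|ccccc}
sizes&$1,0$&$2,0$&$1,1$&$2,1$&$2,2$\\\hline
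bound&$\ell$&$2\ell/3$&$\ell/2$&$4\ell/9$&$\ell/3$
\end{tabular}
\end{center}
The cases without a pair are immediate. With a pair at $0$ and the mover at $y$, the mover's clients lie in $[\frac23y,2y]$. The other end of the gap cuts this interval off at $\ell$, $\frac{\ell+y}2$ or $\frac{\ell+2y}3$, for size $0$, $1$ or $2$. Maximizing over $y$ gives the table.

\paragraph{Moves to an occupied point.} Suppose that after any one facility is removed, no client pays more than $H$. Then a stack that grows to size $n$ wins clients only within distance $nH$. Inside this window, we find its clients by comparing it with the nearby stacks. The sets listed below contain all of them, bubbles included, up to finitely many points.

\begin{proposition}\label{prop:twelve}
For $k=12$, there is a Nash equilibrium whose cost is $\frac{942}{841}$ times the optimum.
\end{proposition}
\begin{proof}
On $X=[0,116]$, place singletons at $9,36,80,107$ and pairs at $18,48,68,98$. The placement is symmetric about $58$, and its left half is as follows.
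\begin{center}
\begin{tabular}{c|cccc}
position&$9$&$18$&$36$&$48$\\\hline
size&$1$&$2$&$1$&$2$\\
cell&$[0,12]$&$[12,30]$&$[30,40]$&$[40,58]$\\
utility&$12$&$9$&$10$&$9$\\
client cost&$45$&$45$&$26$&$41$
\end{tabular}
\end{center}
The total cost is $314$ and the optimum is $116^2/48=841/3$, which gives the stated ratio.

Consider first a move to an empty point. For the gaps $[0,9]$, $[9,18]$, $[18,36]$, $[36,48]$ and $[48,68]$, when they are unchanged by the departure, the bounds are $9$, $4$, $8$, $\frac{16}3$ and $\frac{20}3$. None exceeds the smallest utility. For the gaps that the departure changes, the bounds are $12$ for a mover from $9$; $\frac92$ and $9$ for a mover from $18$; $10$ for a mover from $36$; and $6$ and $\frac{80}9$ for a mover from $48$. None exceeds the mover's utility.

For a move to an occupied point, we may assume that the target is in the left half, and we may take $H=9$.
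\begin{center}
\begin{tabular}{cclcc}
target&mover from&clients lie in&new utility at most&old utility\\\hline
$9$&$18$&$[0,15]$&$7.5$&$9$\\
&elsewhere&$[0,13.5]$&$6.75$&$\ge9$\\\hline
$18$&$9$&$[0,31.5]$&$10.5$&$12$\\
&$36$&$[0,4.5]\cup[11.25,36]$&$9.75$&$10$\\
&elsewhere&$[0,4.5]\cup[11.25,31.5]$&$8.25$&$\ge9$\\\hline
$36$&$18$&$[24,42]$&$9$&$9$\\
&$48$&$[27,44]$&$8.5$&$9$\\
&elsewhere&$[27,42]$&$7.5$&$\ge9$\\\hline
$48$&$18$&$[25.5,30]\cup[39,60]$&$8.5$&$9$\\
&$36$&$[30,60]$&$10$&$10$\\
&$68$&$[39,63]$&$8$&$9$\\
&elsewhere&$[39,60]$&$7$&$\ge9$
\end{tabular}
\end{center}
No move is profitable.
\end{proof}

\begin{proposition}\label{prop:family}
If $k$ is a multiple of $10$, then $\mathrm{PoA}(k)\ge\frac{2710}{2523}$.
\end{proposition}
\begin{proof}
On $[0,174]$, place pairs at $12,69,105,162$ and singletons at $48,126$. Put $k/10$ copies of this symmetric block end to end. The stacks at $12$, $48$ and $69$ have cells $[0,36]$, $[36,55]$ and $[55,87]$, and utilities $18$, $19$ and $16$. Each block costs $813$, so the ratio is $813\cdot40/174^2=\frac{2710}{2523}$.

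For a move to an empty point, the unchanged gaps give the bounds $8$, $16$, $\frac{28}3$ and $12$. The changed gaps give at most $18$, $19$ and $16$ for movers from $12$, $48$ and $69$, respectively.

For a move to an occupied point, we may take $H=18$. After a reflection, the target is in the left half of its block, and we measure positions from the start of that block. The preceding block, if there is one, has a pair at $-12$ and a singleton at $-48$.
\begin{center}
\begin{tabular}{cclcc}
target&mover from&clients lie in&new utility at most&old utility\\\hline
$12$&$-12$&$[-33,-24]\cup[-6,39]$&$18$&$18$\\
&$48$&$[-2.4,46.2]$&$16.2$&$19$\\
&elsewhere&$[-2.4,39]$&$13.8$&$\ge16$\\\hline
$48$&$12$&$[24,58.5]$&$17.25$&$18$\\
&$69$&$[30,62]$&$16$&$16$\\
&elsewhere&$[30,58.5]$&$14.25$&$\ge16$\\\hline
$69$&$12$&$[26.25,37.5]\cup[53.25,90.6]$&$16.2$&$18$\\
&$48$&$[34.8,90.6]$&$18.6$&$19$\\
&$105$&$[34.8,37.5]\cup[53.25,96]$&$15.15$&$16$\\
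&elsewhere&$[34.8,37.5]\cup[53.25,90.6]$&$13.35$&$\ge16$
\end{tabular}
\end{center}
Again no move is profitable, so the placement is a Nash equilibrium.
\end{proof}

\end{document}
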